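\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\BF}{\mathbb{F}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BG}{\mathbb{G}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SN}{\mathcal{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Analysis of Dual Ascent for Lagrangean Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two theorems behind the dual ascent framework of
Swoboda, Kuske and Savchynskyy: message passing never decreases the lower bound,
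and it cannot increase the bound from a marginally consistent point.
Both proofs evaluate the Lagrangean at one integer configuration, before and after an update.
The second theorem becomes a consequence of the first, with no further analysis of the messages.
We need no auxiliary lemmas and no strong duality, and we cover all parameter choices of the algorithm.
\end{abstract}

\section{Introduction}

Many inference tasks in computer vision and machine learning are combinatorial problems
that split into small, tractable parts.
Lagrangean decomposition~\cite{GK} turns such a splitting into a lower bound on the optimum,
and message passing raises this bound by shifting costs between the parts.

Swoboda, Kuske and Savchynskyy~\cite{SKS} designed one message passing algorithm for a wide
class of decompositions, including those of conditional random fields (CRFs), graph matching and multicut.
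Their main guarantee is that the algorithm is monotone~\cite[Theorem~1]{SKS}.
It is accompanied by a condition, marginal consistency, under which the bound can no longer
improve~\cite[Theorem~2]{SKS}.
The original proofs use four lemmas that follow the minimizers of the individual parts through an update.
We show that this bookkeeping can be dropped if one keeps a configuration fixed and changes only the dual variables.

\paragraph{Related Work}
Monotone message passing for CRFs includes min-sum diffusion~\cite{Werner}, TRW-S~\cite{TRWS},
MPLP~\cite{MPLP} and SRMP~\cite{SRMP}; the study~\cite{Taxonomy} treats these methods together.
Beyond CRFs, the work~\cite{Haller} applies the admissible messages of~\cite{SKS} to tracking.
The works~\cite{LS,FastDOG} prove monotonicity for particular updates built from min-marginals,
whereas the theorem considered here concerns every admissible message.

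It is well known for CRFs that a locally consistent family of minimizers survives message passing;
see~\cite{TRWS} for weak tree agreement.
The closest predecessor of our fixed point proof is due to Kolmogorov~\cite[Proposition~6]{SRMP}.
He builds a primal solution on the forest of updated constraints and concludes by complementary slackness.
We take from him the idea of a primal certificate for the updated constraints only.
Werner and Pr\r{u}\v{s}a~\cite[Theorem~15]{WP} prove a related statement for block-coordinate
minimization in general, using the faces of a convex set.
Convergence of the iterates themselves is a separate question, studied in~\cite{VW}.

Our remaining ingredients are also known.
The sign observation and the convexity step in the monotonicity proof are those of~\cite{SKS},
and comparing two dual values at a minimizer for one of them is the usual supergradient inequality.
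Greedy extension of consistent choices along a tree goes back to Freuder~\cite{Freuder}.
That agreeing minimizers make a bound tight is the tree agreement principle of~\cite{WJW}.

\paragraph{Contribution.}
The theorems belong to~\cite{SKS}; our contribution is a shorter derivation. We\\
(i) prove monotonicity from a single minimizer, taken \emph{after} the update (Section~\ref{sec:algorithm}), and\\
(ii) deduce the fixed point theorem from monotonicity, using a minimizer taken \emph{before}
the update (Section~\ref{sec:fixed}).

Section~\ref{sec:fixed} also compares the arguments with the earlier ones and shows that the converse
of the fixed point theorem fails.
The complete proofs are in the supplementary material, and they rely on no cited result.

\paragraph{Notation.}
We write $ij$ for the edge $\{i,j\}$ of an undirected graph $\BG$, and $\SN_{\BG}(i)$ for the
neighbors of $i$. The $s$-th coordinate of a vector $v$ is $v(s)$.

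\section{Pairwise-Separable Linear Programs}
\label{sec:problem}

We recall the problem class of~\cite{SKS}.

\begin{definition}[IRPS-LP]
Let $\BG=(\BF,\BE)$ be a finite simple graph, whose nodes are called \emph{factors}.
Each factor $i$ has a non-empty set $X_i\subseteq\{0,1\}^{d_i}$ and costs $\theta_i\in\R^{d_i}$.
Each edge $ij$ has two $0/1$ matrices $A_{(i,j)}$ and $A_{(j,i)}$, with the same number $K_{ij}$ of rows, such that
\begin{equation}\label{eq:binary}
A_{(i,j)}x_i,\ A_{(j,i)}x_j\in\{0,1\}^{K_{ij}}\qquad\text{for all } x_i\in X_i,\ x_j\in X_j .
\end{equation}
The associated \emph{integer-relaxed pairwise-separable linear program} is
\begin{equation}\label{eq:primal}
\min_{\mu}\sum_{i\in\BF}\la\theta_i,\mu_i\ra
\quad\text{s.t.}\quad
\mu_i\in\conv(X_i)\ \ \forall i\in\BF,\qquad
A_{(i,j)}\mu_i=A_{(j,i)}\mu_j\ \ \forall ij\in\BE .
\end{equation}
\end{definition}

For $ij\in\BE$ we say that $x_i$ and $x_j$ \emph{agree} if $A_{(i,j)}x_i=A_{(j,i)}x_j$.
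A \emph{configuration} is any $x\in\prod_{i\in\BF}X_i$; its components need not agree.

\begin{example}[CRFs]
A pairwise CRF has one factor for each variable and one for each interacting pair of variables.
The sets $X_i$ consist of the indicator vectors of labels and of label pairs.
A label of a variable agrees with a label pair if the pair assigns that label to that variable.
Then~\eqref{eq:primal} is the local polytope relaxation~\cite{Werner}.
\end{example}

\section{Lagrangean and Admissible Messages}
\label{sec:dual}

\paragraph{Dual Problem}
A \emph{dual vector} $\phi$ consists of vectors $\phi_{(i,j)}=-\phi_{(j,i)}\in\R^{K_{ij}}$ for $ij\in\BE$.
It determines the reparametrized costs and their minimizers,
\[
\theta_i^\phi:=\theta_i+\sum_{j\in\SN_{\BG}(i)}A_{(i,j)}^\top\phi_{(i,j)},
\qquad
M_i(\phi):=\argmin_{x_i\in X_i}\la\theta^\phi_i,x_i\ra ,
\]
as well as the Lagrangean and the lower bound,
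\[
L(\phi,x):=\sum_{i\in\BF}\la\theta_i^\phi,x_i\ra,
\qquad
D(\phi):=\sum_{i\in\BF}\min_{x_i\in X_i}\la\theta_i^\phi,x_i\ra .
\]
We use two immediate consequences of these definitions.
Comparing the sums term by term shows that every configuration $x$ satisfies
\begin{equation}\label{eq:min}
L(\phi,x)\ge D(\phi),\quad\text{with equality if and only if } x_i\in M_i(\phi)\text{ for all } i\in\BF .
\end{equation}
Substituting $\theta^\phi$ into $L$ and collecting the two terms of each edge gives, for every dual vector $\Delta$,
\begin{equation}\label{eq:change}
L(\phi+\Delta,x)-L(\phi,x)=\sum_{ij\in\BE}\la\Delta_{(i,j)},\,A_{(i,j)}x_i-A_{(j,i)}x_j\ra .
\end{equation}
Each edge is counted once, and its term does not depend on the order of $i$ and $j$.

\paragraph{Admissible Messages}
The updates permitted in~\cite{SKS} are the following.

\begin{definition}[Admissibility]\label{def:admissible}
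Let $i\in\BF$ and $J\subseteq\SN_{\BG}(i)$.
A dual vector $\Delta$ is an \emph{admissible message from $i$ to $J$ at $\phi$} if it vanishes
outside the edges $ij$, $j\in J$, and there is an $x_i^*\in M_i(\phi)\cap M_i(\phi+\Delta)$ such that
for all $j\in J$ and all $s$
\begin{equation}\label{eq:sign}
\Delta_{(i,j)}(s)\ge0\ \text{ if }(A_{(i,j)}x_i^*)(s)=1,
\qquad
\Delta_{(i,j)}(s)\le0\ \text{ if }(A_{(i,j)}x_i^*)(s)=0 .
\end{equation}
\end{definition}

Procedure~1 of~\cite{SKS} picks some $x_i^*\in M_i(\phi)$ and maximizes a linear function over the
messages that are admissible with this $x_i^*$.
We allow \emph{any} admissible message, so every output of that procedure is covered.

\section{Message Passing and Monotonicity}
\label{sec:algorithm}

One iteration of the message passing algorithm~\cite[Algorithm~2]{SKS} visits the factors in an
arbitrary order and does the following at each factor $i$.

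\begin{description}
\item[Receive.] Select any set of neighbors of $i$. For each selected $j$ in turn, add to $\phi$
an admissible message from $j$ to $\{i\}$ at the current $\phi$.
\item[Send.] Select disjoint sets $J_1,\dots,J_l\subseteq\SN_{\BG}(i)$ and admissible messages
$\Delta^t$ from $i$ to $J_t$, all at the same current $\phi$.
Select weights $\omega_t\ge0$ with $\sum_t\omega_t\le1$ and add $\sum_t\omega_t\Delta^t$ to $\phi$.
\end{description}

Both operations consist of \emph{steps}
\begin{equation}\label{eq:step}
\phi'=\phi+\sum_{t=1}^{l}\omega_t\Delta^t,\qquad \omega_t\ge0,\quad\sum_{t=1}^l\omega_t\le1,
\end{equation}
where $\Delta^1,\dots,\Delta^l$ are admissible messages at $\phi$ from one factor, the \emph{sender}.
Receiving from $j$ is the case of sender $j$, $l=1$ and $\omega_1=1$.
The messages of a step may use different minimizers in Definition~\ref{def:admissible}.

\begin{theorem}[Monotonicity; {\cite[Theorem~1]{SKS}}]\label{thm:monotone}
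Every step~\eqref{eq:step} satisfies $D(\phi')\ge D(\phi)$.
Hence the algorithm never decreases the lower bound, whatever its parameters.
\end{theorem}

If~\eqref{eq:primal} has a feasible point $\mu$, the bounds therefore converge.
Indeed, \eqref{eq:change} also holds for fractional arguments, so
$D(\phi)\le L(\phi,\mu)=L(0,\mu)$ for all $\phi$.

\section{Fixed Points and Comparison to Earlier Proofs}
\label{sec:fixed}

\begin{definition}[Marginal Consistency]
Let $\BS=\prod_{i\in\BF}\BS_i$ with all $\BS_i$ non-empty.
The costs $\theta^\phi$ are \emph{marginally consistent for $\BS$} if
$\BS_i\subseteq M_i(\phi)$ for all $i\in\BF$ and
\begin{equation}\label{eq:consistent}
A_{(i,j)}(\BS_i)=A_{(j,i)}(\BS_j)\qquad\text{for all } ij\in\BE .
\end{equation}
\end{definition}

In words, \eqref{eq:consistent} says that every element of $\BS_i$ agrees with some element of $\BS_j$
whenever $i$ and $j$ are neighbors.

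\begin{theorem}[Fixed Points; {\cite[Theorem~2]{SKS}}]\label{thm:fixed}
Let $\theta^\phi$ be marginally consistent for $\BS$.
After any step~\eqref{eq:step}, $D(\phi')=D(\phi)$ and $\theta^{\phi'}$ is marginally consistent for $\BS$.
Hence no number of iterations of the algorithm improves the lower bound.
\end{theorem}

The converse fails. Contrary to a side remark in~\cite[Section~5]{SKS}, in a general IRPS-LP
marginal consistency is not necessary even for optimality.

\begin{example}
Take two factors coupled by identity matrices, with
\[
X_1=\{000,110,001\},\qquad X_2=\{100,010,001\},\qquad\theta_1=\theta_2=(0,0,1).
\]
The point $\mu_1=\mu_2=(\frac12,\frac12,0)$ is feasible and has cost $0=D(0)$, so $\phi=0$ maximizes $D$.
Marginal consistency at any $\phi$ would force $\BS_1=\BS_2=X_1\cap X_2=\{001\}$.
Then~\eqref{eq:min} and~\eqref{eq:change} would give $D(\phi)=2$, which is impossible.
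\end{example}

\paragraph{Comparison for Theorem~\ref{thm:monotone}.}
The proof in~\cite[Lemmas~1 and~2]{SKS} is already elementary.
It introduces an old and a new minimizer for each receiver, rearranges the desired inequality
in several stages, and bounds its two sides separately.
Our proof never introduces the old minimizers, and it does not use $x_i^*\in M_i(\phi)$.
The two lemmas reduce to the single line~\eqref{eq:up} below. The averaging over weights is unchanged.

\paragraph{Comparison for Theorem~\ref{thm:fixed}.}
The saving is larger here.
The proof in~\cite{SKS} first determines the equality case of the sign condition (Lemma~3 there).
It then shows that admissibility does not depend on the chosen minimizer (Lemma~4),
and finally checks sender and receiver separately.
It is written out for one unweighted message to one receiver.
Our proof needs none of these stages and treats a general step at once.
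It uses only that a step does not decrease $D$ and is supported on the edges at one factor.
It therefore applies to every update rule with these two properties.

Kolmogorov's proof for graphical models~\cite[Proposition~6]{SRMP} constructs probability
distributions with prescribed supports and matching marginals, by rescaling along a forest.
It then applies linear programming duality and complementary slackness in both directions.
We certify one element of one $\BS_k$ at a time.
An integer configuration is enough for this, and the single line~\eqref{eq:down} replaces the duality argument.

\section{Supplementary Material}

\paragraph{Proof of Theorem~\ref{thm:monotone}}
\begin{theorem*}
Every step~\eqref{eq:step} satisfies $D(\phi')\ge D(\phi)$.
\end{theorem*}

\begin{proof}
Let $\Delta$ be an admissible message from $i$.
Complete $x_i:=x_i^*\in M_i(\phi+\Delta)$ to a configuration with $x_k\in M_k(\phi+\Delta)$ for all $k$.
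By~\eqref{eq:binary} and~\eqref{eq:sign}, the numbers $\Delta_{(i,j)}(s)$ and
$(A_{(i,j)}x_i^*-A_{(j,i)}x_j)(s)$ are both $\ge0$ if $(A_{(i,j)}x_i^*)(s)=1$, and both $\le0$ otherwise.
So the sum in~\eqref{eq:change} is non-negative, and~\eqref{eq:min} gives
\begin{equation}\label{eq:up}
D(\phi+\Delta)=L(\phi+\Delta,x)\ge L(\phi,x)\ge D(\phi).
\end{equation}
The vector $\phi'$ is a convex combination of $\phi,\phi+\Delta^1,\dots,\phi+\Delta^l$.
The function $D=\min_x L(\cdot,x)$ is concave, being a minimum of affine functions.
Hence $D(\phi')\ge D(\phi)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:fixed}}
\begin{theorem*}
Let $\theta^\phi$ be marginally consistent for $\BS$.
After any step~\eqref{eq:step}, $D(\phi')=D(\phi)$ and $\theta^{\phi'}$ is marginally consistent for $\BS$.
Hence no number of iterations of the algorithm improves the lower bound.
\end{theorem*}

\begin{proof}
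Let $i$ be the sender, and fix any $k\in\BF$ and $x_k\in\BS_k$.
Using~\eqref{eq:consistent}, extend $x_k$ to some $x\in\BS$ in which $x_i$ agrees with all its neighbors:
if $k\ne i$, first pick $x_i$, agreeing with $x_k$ in case $ik\in\BE$;
then pick the remaining neighbors of $i$ to agree with $x_i$, and all other components arbitrarily.

Since $\phi'-\phi$ vanishes outside the edges at $i$, \eqref{eq:change} gives $L(\phi',x)=L(\phi,x)$.
By~\eqref{eq:min} and Theorem~\ref{thm:monotone},
\begin{equation}\label{eq:down}
D(\phi')\le L(\phi',x)=L(\phi,x)=D(\phi)\le D(\phi').
\end{equation}
Equality holds throughout. Thus $D(\phi')=D(\phi)$, and $x_k\in M_k(\phi')$ by~\eqref{eq:min}.
As $k$ and $x_k$ were arbitrary and~\eqref{eq:consistent} does not involve $\phi$,
the costs $\theta^{\phi'}$ are marginally consistent for $\BS$.
The last claim follows by induction on the number of steps.
\end{proof}

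\end{document}
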